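# Bisimilarity Distances Are Complete for Approximate Differential Privacy, up to Trace Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The skewed bisimilarity distance is an upper bound on the parameter $\delta$ of $\epsilon,\delta$-differential privacy in a finite labelled Markov chain. We prove that its inaccuracy is due entirely to the choice of states. Every chain, terminating or not, has a finite trace-equivalent chain on which the distance is within any prescribed positive error of the optimal $\delta$, for all $\epsilon$ and all pairs of original states at once.

For a fixed chain, a pair of states and a fixed slack in $\epsilon$, error $\zeta\to0$ costs $(\log 1/\zeta)^{O(W)}$ states, where $W$ is the largest number of states sharing a label. The exponent is optimal up to a constant factor. Completeness fails for pure differential privacy: a nine-state private chain has positive distance on every finite equivalent chain, for every $\epsilon$.

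We also show that the optimal $\delta$ converges exponentially fast as $\epsilon$ grows. Hence a chain that is private for every $\delta>0$ is Rényi differentially private of some order greater than one.

## 1 Introduction

Bisimilarity distances [11] compare probabilistic systems one transition at a time. This makes them computable, but it also makes them depend on internal structure that an observer of traces never sees.

Differential privacy [13] concerns only what is observed. Two states of a labelled Markov chain (LMC) satisfy $\epsilon,\delta$-differential privacy when the probability of each set of traces from one state is at most $e^\epsilon$ times its probability from the other, plus $\delta$. For $\alpha=e^\epsilon$, the least such $\delta$ is denoted $\mathit{tv}_\alpha$. Comparing it with a threshold is undecidable [19].

Chistikov, Murawski and Purser [8] introduced a computable distance $\mathit{bd}_\alpha$ and proved it *sound*: $\mathit{tv}_\alpha\le \mathit{bd}_\alpha$. We address the converse question: which true privacy guarantees can be established in this way? Trace equivalence is decidable in polynomial time [26], so a verifier may accept any equivalent chain in place of the given one. We call such a chain a *presentation*.

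Our main result (Theorem 3) is that the resulting method is complete:
$$\mathit{tv}_\alpha=\inf\{\mathit{bd}_\alpha\text{ on }\mathcal N \mid \mathcal N\text{ a finite presentation}\}.$$
A single presentation approaches the infimum for all $\alpha$ and all pairs of states. It has a simple form: all dependence on the initial state is confined to the first transition. Up to an arbitrarily small loss, an LMC that runs forever is therefore a finite channel followed by finite-state post-processing.

Privacy guarantees call for very small $\delta$, so the cost of accuracy matters. With a slack in $\epsilon$, the size of our presentations is polylogarithmic in the reciprocal of the error. For a pair of states in an acyclic chain with boundedly many states per label, they can be built in polynomial time (Theorem 2).

Three unconditional results mark the limits of the method.

- The exponent of the logarithm is optimal up to a constant factor (Theorem 4).
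- Some almost perfectly private chains of size polynomial in $j$ have distance almost $1$ on every presentation with at most $2^j$ states (Theorem 5).
- Pure differential privacy may have no proof on any finite presentation, however much $\epsilon$ is increased (Theorem 6).

Uniformity in $\alpha$ rests on a result of independent interest: $\mathit{tv}_\alpha$ approaches its limit exponentially fast in $\epsilon$ (Theorem 1). Thus either $\delta$ cannot be brought below some positive constant, or $\epsilon=O(\log 1/\delta)$ suffices.

**Related Work.** The skewed distance originates with Barthe et al. [3]. The authors of [8] later gave tighter asymmetric bounds, and showed that approximating $\delta$ for terminating chains is #P-hard and in PSPACE [9]. Whether a chain is purely private for some $\epsilon$ is undecidable [7].

The closest results concern $\alpha=1$. Chen and Kiefer [6] obtain convergent upper bounds on total variation by unfolding a chain and removing equivalent subdistributions. Bacci et al. [2] approach the trace distance through multi-step Kantorovich distances. For $\alpha=1$ and one pair of states, the qualitative part of Theorem 3 is within easy reach of [6], whose use of equivalent subdistributions we borrow. That paper gives no convergence rate, and unfolding does not give polylogarithmic size. Darwin and Kiefer [10] study the limiting behaviour of likelihood ratios and prove PSPACE-completeness of qualitative questions closely related to Corollary 1. Our contribution there is the rate.

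Several techniques are adapted from elsewhere:

- the exterior-square argument from the study of quantum trajectories [4];
- convex interpolation on a grid from partially observable control [21] and privacy accounting [12];
- invariant polyhedral cones from Heller [16];
- sparse random set disjointness from Babai, Frankl and Simon [1].

Compression of likelihoods also underlies recent finite-horizon approximation schemes for total variation [5, 14, 15]. Those algorithms estimate a number, whereas we construct a chain with exactly the same distributions on infinite traces.

Sections 2 and 3 fix the setting. Section 4 studies long traces, and Section 5 proves completeness. Section 6 contains the lower bounds. Three technical proofs are given in the appendices.

## 2 Labelled Markov Chains

**Definition 1.** An LMC $\mathcal M=\langle S,\Sigma,\mu,\ell\rangle$ consists of finite sets $S$ of states and $\Sigma$ of labels, a rational distribution $\mu_s$ on $S$ for each $s\in S$, and a labelling $\ell:S\to\Sigma$. Its *width* is $W=\max_a|\ell^{-1}(a)|$. It is *acyclic* if its only cycles are self-loops of probability $1$.

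We write $n=|S|$, $|\mathcal M|$ for the bit size, and $p_{\min}$ for the least positive transition probability. A run from $s$ produces an infinite sequence of labels, whose distribution is $\nu_s$. The cylinder of sequences with prefix $w$ is $C_w$.

The first label is always $\ell(s)$, and it is convenient to omit it. Let $\lambda_s=\sum_t\mu_s(t)\nu_t$ be the distribution of the remaining labels. For a row vector $x\ge0$, put $\lambda_x=\sum_sx(s)\lambda_s$, and define $\nu_x$ likewise. Both measures have mass $|x|=\sum_sx(s)$.

Let $M_a(s,t)=\mu_s(t)$ if $\ell(t)=a$, and $0$ otherwise. Let $M_w$ be the product of these matrices along $w$. Writing $w\lambda$ for the image of a measure $\lambda$ under prefixing by $w$, we have, for every $T$,
$$\lambda_x=\sum_{|w|=T}w\lambda_{xM_w}.\tag{1}$$
With $e_s$ the unit vector at $s$, put $p_s(w)=|e_sM_w|=\lambda_s(C_w)$.

**Fact 1** ([26]). *The vectors $(p_s(u))_{s\in S}$, $u\in\Sigma^*$, span a space with a basis given by words of length less than $n$, the first being empty. Such a basis can be found in polynomial time.*

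Fix a matrix $B$ with these basis vectors as columns. Then $\lambda_x=\lambda_y$ if and only if $xB=yB$. The column space is invariant under each $M_w$. Hence there are unique square matrices $A_w$ with $M_wB=BA_w$, and they satisfy $A_{uv}=A_uA_v$.

**Definition 2.** A *presentation* of $I\subseteq S$ is an LMC $\mathcal N$ with a state $\hat s$ for each $s\in I$, such that $\nu_{\hat s}=\nu_s$.

## 3 Differential Privacy

For $\alpha>0$, let $\Delta_\alpha(x,y)=\max\{x-\alpha y,\,y-\alpha x,\,0\}$. For probability measures on a common space, let
$$\mathit{tv}_\alpha(\nu,\nu')=\sup_E\Delta_\alpha(\nu(E),\nu'(E)).$$
We abbreviate $\mathit{tv}_\alpha(\nu_s,\nu_t)$ to $\mathit{tv}_\alpha(s,t)$. It is non-increasing in $\alpha$, and we call its limit $\mathit{tv}_\infty(s,t)$. It equals $1$ if $\ell(s)\ne\ell(t)$, and $\mathit{tv}_\alpha(\lambda_s,\lambda_t)$ otherwise. The pair $s,t$ is *$\epsilon,\delta$-differentially private* if $\mathit{tv}_{e^\epsilon}(s,t)\le\delta$.

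**Definition 3** (Skewed Bisimilarity Distance [8]). For $\alpha\ge1$, $\mathit{bd}_\alpha$ is the least $d:S\times S\to[0,1]$ such that $d(s,t)=1$ when $\ell(s)\neq\ell(t)$, and otherwise
$$d(s,t)=\max_f\ \Delta_\alpha\Big(\sum_q\mu_s(q)f(q),\ \sum_q\mu_t(q)f(q)\Big).$$
Here $f:S\to[0,1]$ ranges over the functions with $\Delta_\alpha(f(q),f(r))\le d(q,r)$ for all $q,r$.

**Fact 2** ([8]). *In every LMC, $\mathit{tv}_\alpha\le\mathit{bd}_\alpha$ for all $\alpha\ge1$.*

Consequently $\mathit{tv}_\alpha(s,t)\le\mathit{bd}_\alpha(\hat s,\hat t)$ in every presentation. Dropping the constraints on $f$ gives a bound in the other direction.

**Lemma 1.** *If $\ell(s)=\ell(t)$, then $\mathit{bd}_\alpha(s,t)\le\mathit{tv}_\alpha(\mu_s,\mu_t)$.*

*Example 1.* For the dining cryptographers of [8], the distance is $0.0004$ and the optimal $\delta$ is $0.00030004$. That chain is acyclic, so it has a presentation whose first transition selects the entire trace. By Lemma 1, this presentation closes the gap.

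This simple construction needs one path for each trace. Stopping after finitely many steps and revealing the current state does not solve the general problem. Consider a secret bit that is never output, but is flipped at random, publicly announced times. The traces leak nothing. Yet at any time the trace and the current state together determine the secret. We must therefore identify which parts of the current state can still be observed.

## 4 Long Traces

When $p_s(w)>0$, let $x_s^w=e_sM_w/p_s(w)$ be the distribution of the current state after observing $w$ from $s$. Define
$$d_{st}(w)=\|(x_s^w-x_t^w)B\|_\infty,\qquad \omega(w)=\max_{s,t}\,p_s(w)\,p_t(w)\,d_{st}(w),$$
with $d_{st}(w)=0$ if either probability vanishes. Small $\omega(w)$ means that any two initial states that remain plausible after $w$ predict nearly the same next $n$ labels.

Let $\wedge^2A$ be the matrix of $2\times2$ minors of $A$, and let $\|\cdot\|$ be the sum of the absolute values of the entries. Put
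$$\Phi(T)=\sum_{|w|=T}\|\wedge^2A_w\|^{1/2}.$$
The *settling time* $\tau$ is the least $T\ge1$ with $\Phi(T)\le1/2$.

In the next two lemmas, $h=2^{\mathrm{poly}(|\mathcal M|)}$ for a sufficiently large fixed polynomial. The first is proved in Appendix A.

**Lemma 2.** *Every LMC has $\tau\le h$, and acyclic LMCs have $\tau\le n$. For all $T$,*
$$\sum_{|w|=T}\sqrt{\omega(w)}\le h\,2^{-\lfloor T/\tau\rfloor}.$$

Approximate agreement can be turned into exact agreement by discarding a little mass.

**Lemma 3.** *Let $x_1,\dots,x_k$, $k\le n$, be distributions on $S$ with $\|(x_i-x_j)B\|_\infty\le d$ for all $i,j$. There are vectors $0\le y_i\le x_i$ with $|x_i-y_i|\le hd$ and $y_1B=\dots=y_kB$.*

*Proof.* We use Hoffman's bound [17, 25]. If a system $Az\le b$ is feasible, then every point violating each inequality by at most $d$ is within $\ell_1$-distance $h(A)d$ of a solution. The constant depends only on $A$. For rational $A$, it is at most exponential in a polynomial of the bit size of $A$.

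Apply this to the system $0\le y_i\le x_i$, $y_iB=y_jB$. It has the solution $0$, and its coefficient matrix does not involve the $x_i$. The point $y_i=x_i$ violates it by at most $d$. ∎

Our first application describes how $\delta$ depends on large $\epsilon$.

**Theorem 1.** *For every LMC there are $C,c>0$ such that, for all states $s,t$ and all $\alpha\ge1$,*
$$\mathit{tv}_\alpha(s,t)\le\mathit{tv}_\infty(s,t)+C\alpha^{-c}.$$

*Proof.* We may assume $\ell(s)=\ell(t)$. By symmetry, it suffices to consider $\delta_\alpha=\sup_E(\lambda_s(E)-\alpha\lambda_t(E))$ and its limit $\delta_\infty$.

Run the chain from $s$. After output $w$, its *configuration* is $(q,A)$, where $q$ is the current state and $A$ is the support of $e_tM_w$. Configurations form a finite Markov chain. Write $\lambda_A=\sum_{r\in A}\lambda_r$. Call $(q,A)$ *singular* if $\lambda_q\perp\lambda_A$, and *covered* if $\lambda_q\le K\lambda_A$ for some $K$. One constant $K$ serves all covered configurations.

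We claim that a covered configuration is reachable from every non-singular $(q,A)$. This is immediate if $q\in A$. Otherwise choose $r\in A$ with $\lambda_q\not\perp\lambda_r$. Then $\sum_{|w|=T}\min\{p_q(w),p_r(w)\}$ is bounded away from $0$. By Lemma 2, some $w$ has $p_q(w),p_r(w)>0$ and $d_{qr}(w)<1/h$. Lemma 3 gives nonzero $y\le x_q^w$ and $y'\le x_r^w$ with $\lambda_y=\lambda_{y'}$. Following $w$ to any state in the support of $y$ reaches a covered configuration.

Stop at the first singular or covered configuration. By the claim and finiteness, the probability of running for more than $i$ steps is at most $C_0\rho^i$, for some $\rho<1$. If $\pi(w,q)$ is the probability of stopping in $q$ with output $w$, then
$$\lambda_s=\sum_{w,q}\pi(w,q)\,w\lambda_q .$$
By (1), the singular terms together are singular to $\lambda_t$. Their mass is therefore at most $\delta_\infty$.

Nonzero entries of $e_tM_w$ are at least $p_{\min}^{|w|}$. Hence the covered terms with $|w|=j$ sum to at most $Kp_{\min}^{-j}\lambda_t$. Summing over $j\le i$ gives
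$$\delta_\alpha\le\delta_\infty+C_0\rho^i\quad\text{whenever }\alpha\ge K(2/p_{\min})^i.$$
Take the largest admissible $i$, and enlarge $C$ to cover $\alpha<K$. ∎

The pair $s,t$ is *Rényi differentially private of order $1+c$* [23], with some finite parameter, if $\nu_s\ll\nu_t$ and $\int(d\nu_s/d\nu_t)^c\,d\nu_s<\infty$, and symmetrically.

**Corollary 1.** *For states $s,t$ of an LMC, the following are equivalent, and can be decided in polynomial space.*

1. *For every $\delta>0$, the pair is $\epsilon,\delta$-differentially private for some $\epsilon$.*
2. *This holds with $\epsilon=O(\log1/\delta)$ as $\delta\to0$.*
3. *The pair is Rényi differentially private of some order greater than $1$.*

*Proof.* Condition 1 says that $\mathit{tv}_\infty(s,t)=0$, which is mutual absolute continuity. It follows from 3, and implies 2 by Theorem 1. Under 2, we have $\nu_s(d\nu_s/d\nu_t>2\alpha)\le2\,\mathit{tv}_\alpha(s,t)=O(\alpha^{-c})$ for some $c>0$, and symmetrically. This gives 3.

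By the preceding proof, condition 1 holds exactly when the labels agree and no singular configuration is reachable, for either order of $s,t$. Singularity is decidable in polynomial time [6], and configurations have polynomial size. ∎

## 5 Completeness of $\mathit{bd}_\alpha$

We now construct presentations that leak only in their first transition. Constants hidden in the exponents of this section are absolute.

**Theorem 2.** *Let $\mathcal M$ have width $W$, let $I$ be a set of $k$ states, and let $\eta,\zeta\in(0,1/2]$. There is a presentation of $I$ with at most*
$$\big(\tau\,|\mathcal M|\log(1/\zeta)/\eta\big)^{O(kW)}$$
*states such that, for all equally labelled $s,t\in I$ and all $\alpha>0$,*
$$\mathit{tv}_{(1+\eta)\alpha}(\mu_{\hat s},\mu_{\hat t})\le\mathit{tv}_\alpha(s,t)+(1+\alpha)\zeta.$$
*If $\tau$ is replaced by any given upper bound on it, the presentation can be built in time polynomial in the stated size bound.*

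*Proof.* We may assume that $\eta$ and $\zeta$ are powers of $2$. Put $\theta=\zeta/(8k)$ and $\xi=\eta/(8k)$. Let $T\ge1$ be least such that
$$(h/\theta)^{3/2}\,2^{-\lfloor T/\tau\rfloor}\le\zeta/4 .$$
Let $\gamma=1/\lceil8T/\xi\rceil$ and $\kappa=(1+\gamma)^T$. Then
$$\kappa^4\le1+\xi,\qquad\kappa^6\le2,\qquad(1+k\xi)\kappa^2\le1+\eta.\tag{2}$$

**Step 1: Rounding.** Let $X^w$ be the $I\times S$ matrix with rows $e_sM_w$. Put $m(w)=\max_{s\in I}p_s(w)$, so that $\sum_{|w|=T}m(w)\le k$. We ignore words with $m(w)=0$.

We track $X^w$ approximately, starting from its value for the empty word. On reading $a$, multiply the current matrix by $M_a$. Then round each nonzero entry independently to one of the two neighbouring integer powers of $1+\gamma$, preserving its expectation.

This defines a layered graph. Its *nodes* are the matrices reachable in each of the layers $0,\dots,T$, and its edges are weighted by the rounding probabilities. A node in layer $T$ is called *final*. The support of a node outside layer $0$ determines the last letter read.

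For $|w|=T$, let $\Lambda(w,X)$ be the probability of reaching the final node $X$ on input $w$. Linearity and non-negativity give
$$\sum_X\Lambda(w,X)X=X^w,\qquad \kappa^{-1}X^w\le X\le\kappa X^w\quad\text{if }\Lambda(w,X)>0.\tag{3}$$

A node has at most $kW$ nonzero entries, each in $[p_{\min}^T/2,\,2]$. Each entry thus has $O(T|\mathcal M|/\gamma)$ possible values. Since $T\le\tau\cdot\mathrm{poly}(|\mathcal M|)\log(1/\zeta)$, the number of nodes is within the stated bound.

**Step 2: Settled nodes.** For a final node $X$ with rows $X_s$, let
$$G=\{s\in I\mid |X_s|\ge\theta\max_r|X_r|\},\qquad x_s=X_s/|X_s|\quad(s\in G).$$
Call $X$ *settled* if there are vectors $y_s,u_s$, for $s\in G$, such that all $y_sB$ are equal and
$$0\le y_s\le u_s\le(1+\xi)y_s,\qquad u_s\le x_s,\qquad|x_s-u_s|\le2\theta.\tag{4}$$
This is a linear feasibility problem that depends only on $X$.

Call $w\in\Sigma^T$ *good* if $\omega(w)\le\theta^3m(w)^2/h$. By Lemma 2 and the choice of $T$,
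$$\sum_{w\text{ not good}}m(w)\le\zeta/4.\tag{5}$$

Suppose $w$ is good and $\Lambda(w,X)>0$. We show that $X$ is settled. For $s\in G$, (3) gives $p_s(w)\ge\theta m(w)/\kappa^2$. Hence $d_{st}(w)\le\kappa^4\theta/h$ for $s,t\in G$. Lemma 3 provides $0\le y'_s\le x_s^w$, with all $y'_sB$ equal and $|x_s^w-y'_s|\le\kappa^4\theta$.

By (3), $x_s$ is obtained from $x_s^w$ by multiplying its entries by factors in $[\kappa^{-2},\kappa^2]$. Apply the same factors to $y'_s$ to obtain $u_s$, and put $y_s=\kappa^{-2}y'_s$. Then (4) follows from (2).

**Step 3: Sharing the future.** At a settled node, the measures $\lambda_{u_s}$ agree only up to a factor $1+\xi$. We cannot charge this discrepancy to $\delta$, since $\xi$ may be much larger than $\zeta$. The following decomposition charges it to $\epsilon$.

For $j\in G$, put
$$z_j=\frac{u_j-y_j}{k\xi},\qquad\text{and let}\qquad z_0=\sum_{j\in G}\Big(\frac{y_j}{|G|}-z_j\Big).$$
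By (4), these vectors are non-negative. The measure $\lambda_{z_0}+\sum_{j\in G}\lambda_{z_j}$ equals the common measure $\lambda_{y_s}$. Since $u_s=y_s+k\xi z_s$, we obtain
$$\lambda_{X_s}=\sum_{j\in\{0\}\cup G}c_s(j)\lambda_{z_j}+\lambda_{v_s},\tag{6}$$
where, for $s\in G$,
$$c_s(j)=|X_s|\,(1+k\xi\,[j=s]),\qquad v_s=|X_s|(x_s-u_s).$$
If $s\notin G$, or if $X$ is not settled, put $c_s(j)=0$ and $v_s=X_s$. Then (6) holds in all cases.

For a final node $X$ and $z\ge0$, let $V_{X,z}=\sum_w\Lambda(w,X)\,w\lambda_z$. Equations (1), (3) and (6) give the exact identity
$$\lambda_s=\sum_X\Big(\sum_jc_s(j)V_{X,z_j}+V_{X,v_s}\Big).$$
Regard the pairs $(X,j)$ as shared components, and give each $s$ a separate private component at $X$. After normalising the nonzero measures, the identity reads
$$\lambda_s=\sum_{o\in O}\pi_s(o)\,U_o.\tag{7}$$
Here $O$ is finite, $\pi_s$ is a distribution on $O$, and the probability measures $U_o$ do not depend on $s$.

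**Step 4: Building the chain.** Consider a component $o$ with measure $V_{X,z}$. For each node $Y$, let $R(Y)$ be the total weight of the paths from $Y$ to $X$, over all words. Copy the nodes with $R(Y)>0$. Multiply the weight of each edge $Y\to Y'$ by $R(Y')/R(Y)$, which gives transition probabilities. Label each copied node outside layer $0$ by its last letter. From $X$, enter a copy of $\mathcal M$ with distribution $\sum_qz(q)\mu_q/|z|$.

The factors $R(Y')/R(Y)$ telescope, so the labels after layer $0$ have distribution $U_o$. Delete the node of layer $0$, and let $\iota_o$ be its successor distribution. Give $\hat s$ the label $\ell(s)$ and the transition distribution $\sum_o\pi_s(o)\iota_o$. By (7), this is a presentation.

The number of states is at most $n+k$ plus $2k+1$ times the square of the number of nodes. The construction uses only linear algebra and linear programming on data of size polynomial in the stated bound.

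**Step 5: Measuring the leak.** Let $\beta=(1+\eta)\alpha$. Since $\iota_o$ does not depend on $s$, it suffices by symmetry to bound
$$\sum_o\big(\pi_s(o)-\beta\pi_t(o)\big)_+\le\sum_{w,X}\Lambda(w,X)\,\Xi(X),$$
where
$$\Xi(X)=|v_s|+\sum_j\big(c_s(j)-\beta c_t(j)\big)_+|z_j|.$$
By (6), $\Xi(X)\le|X_s|$ always. So words with $p_s(w)=0$ contribute nothing. By (3) and (5), words that are not good contribute at most $\zeta/4$.

Let $w$ be good, with $p_s(w)>0$ and $\Lambda(w,X)>0$. Write $\rho=p_t(w)/p_s(w)$. We claim that
$$\Xi(X)\le|X_s|(1-\alpha\rho)_++(4+2\alpha)\theta\,m(w).\tag{8}$$

- If $s,t\in G$, then (2) and (3) give $c_t(j)/c_s(j)\ge\rho/(1+\eta)$. Also $|v_s|\le2\theta|X_s|\le4\theta m(w)$.
- If $s\notin G$, then $|X_s|\le2\theta m(w)$.
- If $s\in G$ and $t\notin G$, use $1\le(1-\alpha\rho)_++\alpha\rho$ and $|X_s|\rho\le\kappa p_t(w)\le\kappa^3\theta m(w)$.

This proves (8). Summing it with the help of (3), we obtain
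$$\sum_o\big(\pi_s(o)-\beta\pi_t(o)\big)_+\le\sum_{|w|=T}\big(p_s(w)-\alpha p_t(w)\big)_++(4+2\alpha)\theta k+\zeta/4.$$
The sum on the right is at most $\mathit{tv}_\alpha(s,t)$. The other terms total at most $(1+\alpha)\zeta$. ∎

Theorem 1 removes the dependence of the error on $\alpha$ while keeping the size polylogarithmic.

**Theorem 3 (Completeness).** *For every LMC $\mathcal M$ there is a constant $C_{\mathcal M}$ with the following property. For every set $I$ of $k$ states and all $\eta,\zeta\in(0,1/2]$, there is a presentation of $I$ with at most*
$$\big(C_{\mathcal M}\log(1/\zeta)/\eta\big)^{O(kW)}$$
*states such that, for all $s,t\in I$ and all $\alpha\ge1$,*
$$\mathit{bd}_{(1+\eta)\alpha}(\hat s,\hat t)\le\mathit{tv}_\alpha(s,t)+\zeta$$
*and*
$$\mathit{tv}_\alpha(s,t)\le\mathit{bd}_\alpha(\hat s,\hat t)\le\mathit{tv}_\alpha(s,t)+\zeta+\eta.$$
*For equally labelled states, both upper bounds already hold for the bound of Lemma 1.*

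*Proof.* If the labels differ, all distances are $1$, so assume they agree. By Theorem 1, there is $\alpha_0\ge1$, polynomial in $1/\zeta$, such that $\mathit{tv}_{\alpha_0}\le\mathit{tv}_\infty+\zeta/2$ for all pairs. Apply Theorem 2 with error parameter $\zeta/(2+2\alpha_0)$. For $0<\alpha\le\alpha_0$, it gives
$$\mathit{tv}_{(1+\eta)\alpha}(\mu_{\hat s},\mu_{\hat t})\le\mathit{tv}_\alpha(s,t)+\zeta/2.$$
The left-hand side is non-increasing in $\alpha$. For $\alpha>\alpha_0$, it is therefore at most $\mathit{tv}_\infty(s,t)+\zeta\le\mathit{tv}_\alpha(s,t)+\zeta$. Lemma 1 gives the first assertion.

For the second, use Fact 2 and replace $\alpha$ by $\alpha/(1+\eta)$ above. The identity
$$x-\frac{\alpha y}{1+\eta}=\frac{(x-\alpha y)+\eta x}{1+\eta}$$
shows that $\mathit{tv}_{\alpha/(1+\eta)}\le\mathit{tv}_\alpha+\eta$. ∎

Kairouz, Oh and Viswanath [18] proved that two distributions with $\mathit{tv}_\alpha\le\delta$ are post-processings of randomised response (see also [24]). That is, they have the form (9) below for some distributions $U_i$. Applying their result to the finite distributions $\mu_{\hat s},\mu_{\hat t}$ gives a finite-state version.

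**Corollary 2.** *Let $\ell(s)=\ell(t)$, $\alpha\ge1$ and $\mathit{tv}_\alpha(s,t)<\delta\le1$. Some LMC has four initial distributions whose trace distributions $U_1,\dots,U_4$ satisfy*
$$\lambda_s=\delta U_1+(1-\delta)\frac{\alpha U_2+U_3}{1+\alpha},\qquad\lambda_t=\delta U_4+(1-\delta)\frac{U_2+\alpha U_3}{1+\alpha}.\tag{9}$$

## 6 Limits of Completeness

The following results apply to all presentations, including those that exploit the full recursion in Definition 3.

A function on $\Sigma^*$ has *positive dimension at most $R$* if it belongs to a cone that is generated by $R$ non-negative functions and is closed under the left quotients $f\mapsto f(a\,\cdot)$. Such a function can be written as
$$f(uv)=\sum_{i\le R}a_i(u)b_i(v),\qquad a_i,b_i\ge0.\tag{10}$$
The next lemma unfolds the dual linear program of [8]. It is proved in Appendix B.

**Lemma 4.** *Let $s,t$ be equally labelled states of an LMC with $m$ states, and let $\alpha\ge1$. There are functions $f^+,f^-$ of positive dimension at most $m^2+m$ such that, for all $w$ and $L$,*
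$$\nu_s(C_w)-\alpha\nu_t(C_w)=f^+(w)-f^-(w),\qquad\sum_{|u|=L}f^+(u)\le\mathit{bd}_\alpha(s,t).$$

Thus $f^+$ covers every violation of pure privacy, and its mass is at most the certified $\delta$. We bound that mass from below as follows.

**Lemma 5.** *Let $x,y$ be random variables with finite ranges, and let $0<r<1$. Suppose that, for all non-negative functions $a,b$,*
$$\mathbb E[(a(x)b(y))^r]\le(\mathbb Ea(x)\,\mathbb Eb(y))^r.\tag{11}$$
*Let $g(u,v)=\sum_{i\le R}a_i(u)b_i(v)$ with $a_i,b_i\ge0$, and suppose $g(x,y)\ge c>0$ almost surely. If $y'$ is a copy of $y$ independent of $x$, then $\mathbb Eg(x,y')\ge cR^{1-1/r}$.*

*Proof.* Subadditivity and concavity of $z\mapsto z^r$ give
$$c^r\le\sum_i\mathbb E[(a_i(x)b_i(y))^r]\le\sum_i(\mathbb Ea_i\,\mathbb Eb_i)^r\le R^{1-r}\big(\mathbb Eg(x,y')\big)^r.\qquad∎$$

In the examples below, both initial states have label $\#$. Runs end in an absorbing state labelled $\bot$. A *source* emits independent letters with specified probabilities, and stops with the remaining probability. It needs one state per letter. We write $P(w)=\nu_s(C_{\#w\bot})$ and $Q(w)=\nu_t(C_{\#w\bot})$.

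### The cost of small $\delta$

Fix a chain and a pair of states, and suppose $\delta=\mathit{tv}_\alpha(s,t)\in(0,1/2]$. Theorem 3 gives $\mathit{bd}_{3\alpha/2}\le2\delta$ using $(C_{\mathcal M}\log1/\delta)^{O(W)}$ states. The linear exponent is necessary.

**Theorem 4.** *For every $d\ge1$ there are an LMC of width $2d+1$, states $s,t$, a constant $c>0$, and a sequence of values $\alpha$ along which $\delta=\mathit{tv}_\alpha(s,t)$ is positive and tends to $0$, with the following property. Every presentation with $\mathit{bd}_\beta(\hat s,\hat t)\le2\delta$ for some $\beta\in[1,2\alpha]$ has at least $c(\log1/\delta)^{d/4}$ states.*

*Proof.* Use the letters $a_1,b_1,\dots,a_d,b_d$. State $s$ runs a source giving each letter probability $1/(4d)$.

State $t$ chooses uniformly among $2d$ sources, indexed by $j\le d$ and a sign. Source $(j,\pm)$ gives probability $2^{\pm1}/(8d)$ to $a_j$, probability $2^{\mp1}/(8d)$ to $b_j$, and $1/(8d)$ to every other letter. All these sources have stopping probability $\sigma=3/4-1/(16d)$.

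Let $k_j(w)=|w|_{a_j}-|w|_{b_j}$. Then
$$\frac{Q(w)}{P(w)}=2\sigma\,2^{-|w|}\varphi(w),\qquad\varphi(w)=\frac1{2d}\sum_j\big(2^{k_j(w)}+2^{-k_j(w)}\big).$$
For even $L\ge4$, put $\alpha=2^L/(8\sigma)$. Since $Q\le2P\le\alpha P$, only words with $P(w)>\alpha Q(w)$ contribute to $\delta$. These have $\varphi(w)<2^{|w|-L+2}$, and hence
$$|w|\ge L-1,\qquad\|k(w)\|_\infty\le|w|-L+2+\log_2(2d).$$

Under $P$, the length is $i$ with probability $2^{-i-1}$. Given the length, $k(w)$ is the position of a simple random walk on $\mathbb Z^d$. Each position has probability $O_d(i^{-d/2})$ [20]. Summing over $i$ gives
$$\delta=O_d(2^{-L}L^{-d/2}).\tag{12}$$

If $|w|=L$ and $k(w)=0$, then $P(w)-\beta Q(w)\ge P(w)/2$ for every $\beta\le2\alpha$. In particular, $\delta\ge(4d)^{-L}/4$, so $L=\Omega_d(\log1/\delta)$.

Take a presentation with $m$ states, and obtain $f^+$ from Lemma 4 with skew $\beta$. For $|u|=|v|=L/2$, put $g(u,v)=f^+(\#uv\bot)/P(uv)$. By (10), this is a sum of $R=m^2+m$ non-negative products.

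Let $x$ be a uniform word of length $L/2$, and obtain $y$ by exchanging each $a_j$ with $b_j$. Then $g(x,y)\ge1/2$. Condition (11) holds with $r=1/2$ by Cauchy–Schwarz. Lemma 5 yields
$$\mathit{bd}_\beta(\hat s,\hat t)\ge2^{-L-1}\,\mathbb Eg(x,y')\ge2^{-L-2}/R.$$
If this distance is at most $2\delta$, then (12) gives $R=\Omega_d(L^{d/2})$. ∎

### The cost of any nontrivial bound

When the width is unbounded, even a very weak guarantee may need a large presentation.

**Theorem 5.** *For every $j\ge3$ there is an acyclic LMC of size polynomial in $j$, with states $s,t$ satisfying $\mathit{tv}_1(s,t)\le1/(2j)$, such that every presentation with at most $2^j$ states has*
$$\mathit{bd}_\alpha(\hat s,\hat t)\ge1-8/j\qquad\text{for all }\alpha\ge1.$$

We use the following hypercontractive inequality, proved in Appendix C.

**Lemma 6.** *Let $0<p\le1/8$. Let the coordinates $(x_i,y_i)$ be independent, equal to $(1,0)$, $(0,1)$, $(0,0)$ with probabilities $p$, $p$, $1-2p$. Then (11) holds with $r=1-3p$.*

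*Proof of Theorem 5.* Put $p=j^{-2}$ and $d=j^6$. State $s$ emits $u,v\in\{0,1\}^d$, with all bits independently equal to $1$ with probability $p$. State $t$ does the same, except that it first chooses a uniform index $i$ and forces $u_i=v_i=1$. This takes $O(d^2)$ states.

Let $Z=\sum_iu_iv_i$. Then $Q/P=Z/(dp^2)$, which under $P$ has mean $1$ and variance at most $j^{-2}$. Hence $\mathit{tv}_1(s,t)\le1/(2j)$.

Given a presentation, put $g(u,v)=f^+(\#uv\bot)/P(uv)$. Since $P$ is a product distribution, $g$ is a sum of $R\le2^{2j+1}$ non-negative products. When $Z=0$ we have $Q(uv)=0$, so $g(u,v)\ge1$ for every $\alpha$.

The pair $(x,y)$ of Lemma 6 always has $Z=0$, and $(x,y')$ has distribution $P$. Therefore
$$\mathit{bd}_\alpha(\hat s,\hat t)\ge R^{-3p/(1-3p)}\ge1-\tfrac92\,p\,(2j+1)\ln2\ge1-8/j.\qquad∎$$

### Pure differential privacy

The positive error in Theorem 3 cannot be exchanged for any increase in $\epsilon$.

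**Theorem 6.** *There is a nine-state LMC with states $s,t$ such that $\mathit{tv}_2(s,t)=0$, but $\mathit{bd}_\alpha(\hat s,\hat t)>0$ in every presentation and for every $\alpha\ge1$.*

*Proof.* Take three sources over $\{a,b\}$, with letter probabilities $(\frac12,\frac18)$, $(\frac18,\frac12)$ and $(\frac14,\frac14)$. State $s$ chooses among them with probabilities $\frac14,\frac14,\frac12$. State $t$ uses probabilities $\frac12,\frac12,0$. With $k=|w|_a-|w|_b$,
$$Q(w)=\tfrac3{16}\,4^{-|w|}(2^k+2^{-k}),\qquad P(w)=\tfrac12Q(w)+\tfrac14\,4^{-|w|}.$$
Since $2^k+2^{-k}\ge2$, we have $Q/2\le P\le7Q/6$. All sources stop almost surely, so $\mathit{tv}_2(s,t)=0$.

Suppose that $\mathit{bd}_\alpha(\hat s,\hat t)=0$ in some presentation. Lemma 4 gives $f^+=0$. Hence the function
$$f(w)=4^{|w|}f^-(\#w\bot)=\tfrac3{16}(\alpha-\tfrac12)(2^k+2^{-k})-\tfrac14$$
belongs to a finitely generated cone $K$ of non-negative functions on $\{a,b\}^*$ that is closed under left quotients.

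Let $V$ be the span of the functions $2^k$, $2^{-k}$ and $1$. The cone $K\cap V$ is polyhedral and contains no line, so it is generated by finitely many extreme rays. On $V$, the quotients by $a$ and $b$ are mutually inverse. The quotient by $a$ therefore permutes these rays, and some positive power of it fixes each ray.

That power has three distinct eigenvalues, with eigenvectors $2^k$, $2^{-k}$ and $1$. Since members of $K$ are non-negative, every extreme ray consists of non-negative multiples of one of these functions. Thus every member of $K\cap V$ has a non-negative constant coefficient. But $f\in K\cap V$ has constant coefficient $-1/4$. ∎

In particular, Corollary 2 is false with $\mathit{tv}_\alpha(s,t)=\delta=0$ in place of its strict inequality.

## 7 Conclusion and Further Work

Together with a check of trace equivalence, the skewed bisimilarity distance proves every strict upper bound on $\delta$ that holds in a finite LMC. Given a slack in $\epsilon$, the cost of accuracy for a fixed chain is polylogarithmic, and for two states the exponent is linear in the width. At $\delta=0$, the method is incomplete.

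These results concern the size of proofs. They do not close the gap between #P and PSPACE for approximating $\delta$. We have also not shown that the dependence on $\tau$, or on the number $k$ of initial states, is optimal.

The interactive systems suggested in [8] are a natural next case. Lemma 2 averages over randomly produced letters, whereas an adversary choosing inputs may postpone settling indefinitely. It would be useful to identify the interactive systems for which finite presentations remain complete.

## References

1. Babai, L., Frankl, P., Simon, J.: Complexity classes in communication complexity theory. In: FOCS (1986)
2. Bacci, G., Bacci, G., Larsen, K.G., Mardare, R.: Converging from branching to linear metrics on Markov chains. Math. Struct. Comput. Sci. **29** (2019)
3. Barthe, G., Köpf, B., Olmedo, F., Zanella Béguelin, S.: Probabilistic relational reasoning for differential privacy. In: POPL (2012)
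4. Benoist, T., Fraas, M., Pautrat, Y., Pellegrini, C.: Invariant measure for quantum trajectories. Probab. Theory Relat. Fields **174** (2019)
5. Bhattacharyya, A., Cormode, G., Fu, Y., Meel, K.S.: Total variation distance estimation through domain reduction. arXiv:2609.18707 (2026)
6. Chen, T., Kiefer, S.: On the total variation distance of labelled Markov chains. In: CSL-LICS (2014)
7. Chistikov, D., Kiefer, S., Murawski, A.S., Purser, D.: The big-O problem. Log. Methods Comput. Sci. **18** (2022)
8. Chistikov, D., Murawski, A.S., Purser, D.: Bisimilarity distances for approximate differential privacy. In: ATVA (2018)
9. Chistikov, D., Murawski, A.S., Purser, D.: Asymmetric distances for approximate differential privacy. In: CONCUR (2019)
10. Darwin, O., Kiefer, S.: On the sequential probability ratio test in hidden Markov models. In: CONCUR (2022)
11. Desharnais, J., Gupta, V., Jagadeesan, R., Panangaden, P.: Metrics for labelled Markov processes. Theor. Comput. Sci. **318** (2004)
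12. Doroshenko, V., Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P.: Connect the dots: tighter discrete approximations of privacy loss distributions. PoPETs (2022)
13. Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. In: TCC (2006)
14. Feng, W., Liu, L., Liu, T.: On deterministically approximating total variation distance. In: SODA (2024)
15. Fu, Y.: On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235 (2026)
16. Heller, A.: On stochastic processes derived from Markov chains. Ann. Math. Statist. **36** (1965)
17. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49** (1952)
18. Kairouz, P., Oh, S., Viswanath, P.: The composition theorem for differential privacy. In: ICML (2015)
19. Kiefer, S.: On computing the total variation distance of hidden Markov models. In: ICALP (2018)
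20. Lawler, G.F., Limic, V.: Random Walk: A Modern Introduction. Cambridge University Press (2010)
21. Lovejoy, W.S.: Computationally feasible bounds for partially observed Markov decision processes. Oper. Res. **39** (1991)
22. Le Cam, L.: Asymptotic Methods in Statistical Decision Theory. Springer (1986)
23. Mironov, I.: Rényi differential privacy. In: CSF (2017)
24. Murtagh, J., Vadhan, S.: The complexity of computing the optimal composition of differential privacy. In: TCC (2016)
25. Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)
26. Tzeng, W.-G.: A polynomial-time algorithm for the equivalence of probabilistic automata. SIAM J. Comput. **21** (1992)

## A Proving Lemma 2

If $B$ has one column, then $\omega$ and $\Phi$ vanish, so assume it has at least two. By Cauchy–Binet, $\wedge^2$ is multiplicative. Our matrix norm is submultiplicative, and hence
$$\Phi(T+T')\le\Phi(T)\Phi(T').\tag{13}$$

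**Bounding $\Phi$ by probabilities.** Define
$$\Psi(T)=\sum_{s,t}\sum_{|w|=T}\sqrt{p_s(w)p_t(w)d_{st}(w)}.$$
Since $d_{st}\le1$, Cauchy–Schwarz gives $\Psi(T)\le n^2$.

Vectors $a,b$ with entries in $[0,1]$ satisfy $|a_ib_j-a_jb_i|\le2\|a-b\|_\infty$. Thus each $2\times2$ minor of $M_wB$ in rows $s,t$ has absolute value at most $2p_s(w)p_t(w)d_{st}(w)$.

Choose a left inverse $B^-$ of $B$ of polynomial bit size. From $A_w=B^-M_wB$ we get
$$\Phi(T)\le h_0\Psi(T)\le h_0n^2,\qquad h_0=n\|\wedge^2B^-\|^{1/2}\le2^{\mathrm{poly}(|\mathcal M|)}.\tag{14}$$

**Finding a contracting length.** Let
$$H(T)=\sum_{s,t}\sum_{|w|=T}\sqrt{p_s(w)p_t(w)}\in[0,n^2].$$
Two distributions at total variation distance at least $d$ satisfy $\sum_i\sqrt{a_ib_i}\le1-d^2/2$ [22]. By Fact 1, the conditional distributions of the next $n$ letters after $w$, from $s$ and from $t$, are at distance at least $d_{st}(w)$. Therefore
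$$H(T)-H(T+n)\ge\frac12\sum_{s,t}\sum_{|w|=T}\sqrt{p_s(w)p_t(w)}\;d_{st}(w)^2.$$

Given $N\ge1$, telescoping shows that the double sum is at most $2n^2/N$ for some $T\in\{n,2n,\dots,Nn\}$. For this $T$, Hölder's inequality gives
$$\Psi(T)\le H(T)^{3/4}(2n^2/N)^{1/4}\le n^2(2/N)^{1/4}.$$
By (14), $\Phi(T)\le1/2$ once $N\ge2(2h_0n^2)^4$. This bounds $\tau$.

If the chain is acyclic and $|w|=n$, all rows of $M_w$ are supported on absorbing states with the same label. These states have identical rows in $B$. Thus $M_wB$ and $A_w$ have rank at most $1$, and $\Phi(n)=0$.

**Returning to $\omega$.** The first column of $B$ consists of ones. So $\omega(w)$ is at most the largest absolute value of a $2\times2$ minor of $M_wB=BA_w$. The entries of $\wedge^2B$ lie in $[-1,1]$, which gives $\omega(w)\le\|\wedge^2A_w\|$. By (13) and (14),
$$\sum_{|w|=T}\sqrt{\omega(w)}\le\Phi(T)\le h_0n^2\,2^{-\lfloor T/\tau\rfloor}.\qquad∎$$

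## B Unfolding the Dual Form (Proof of Lemma 4)

Let $d=\mathit{bd}_\alpha$, which is symmetric. For equally labelled $s,t$, Definition 3 implies
$$\max\{(\mu_s-\alpha\mu_t)\cdot f\mid 0\le f\le1,\ f(i)-\alpha f(j)\le d(i,j)\text{ for all }i,j\}\le d(s,t).$$
This program is feasible and bounded. Duality gives numbers $c^{st}_{ij}\ge0$ and vectors $g^+_{st},g^-_{st}\ge0$ such that
$$\mu_s-\alpha\mu_t=\sum_{i,j}c^{st}_{ij}(e_i-\alpha e_j)+g^+_{st}-g^-_{st},\tag{15}$$
$$\sum_{i,j}c^{st}_{ij}\,d(i,j)+|g^+_{st}|\le d(s,t).\tag{16}$$
Pairs with different labels have $d(i,j)=1$, so their terms can be absorbed into $g^\pm_{st}$. We may thus assume that only equally labelled pairs occur.

On the empty word, let $f^+_{st}$ have value $0$ and $f^-_{st}$ have value $\alpha-1$. Extend them by
$$f^\pm_{st}(aw)=[a=\ell(s)]\Big(\sum_{i,j}c^{st}_{ij}f^\pm_{ij}(w)+\nu_{g^\pm_{st}}(C_w)\Big).$$
Induction on $|w|$, using (15), gives $f^+_{st}(w)-f^-_{st}(w)=\nu_s(C_w)-\alpha\nu_t(C_w)$. Induction on $L$, using (16), gives $\sum_{|w|=L}f^+_{st}(w)\le d(s,t)$.

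For either sign, take the functions $f^\pm_{ij}$ together with the functions $w\mapsto\nu_i(C_w)$. These are at most $m^2+m$ non-negative functions, and their cone is closed under left quotients. ∎

## C Proving Lemma 6

It suffices to treat one coordinate. For more, condition on the first pair and apply induction to the remaining pairs. Then apply the one-coordinate inequality to $\mathbb E[a(x)\mid x_1]$ and $\mathbb E[b(y)\mid y_1]$.

Put $f=a^r$, $g=b^r$ and $q=1/r$. We must show that $\mathbb E[f(x)g(y)]\le\|f\|_q\|g\|_q$. We may assume $\mathbb Ef=\mathbb Eg=1$. Write $f(1)=1+u$ and $g(1)=1-v$. The covariance of $x$ and $y$ is $-p^2$, so
$$\mathbb E[f(x)g(y)]=1+\frac{p^2uv}{(1-p)^2}.$$
Both norms are at least $1$, which settles the case $uv\le0$. By symmetry, assume $u>0$ and $0<v\le1$.

Let $\phi(z)=z\ln z-z+1\ge0$. Jensen's inequality, applied to the distribution with density $f$, gives
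$$\ln\|f\|_q\ge(1-r)\,\mathbb E[f\ln f]=3p\,\mathbb E\phi(f)\ge3p^2\phi(1+u).$$
Likewise, $\ln\|g\|_q\ge3p^2\phi(1-v)$.

For $0\le v\le1$ we have $e^v-1-v\le v^2\le2\phi(1-v)$. Young's inequality therefore gives
$$uv\le\phi(1+u)+e^v-1-v\le2\big(\phi(1+u)+\phi(1-v)\big).$$
Since $(1-p)^{-2}\le3/2$, it follows that
$$\ln(\|f\|_q\|g\|_q)\ge\tfrac32p^2uv\ge\frac{p^2uv}{(1-p)^2}\ge\ln\mathbb E[f(x)g(y)].\qquad∎$$
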